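# Precision-guaranteed quantum tomography without identical copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The confidence level of Sugiyama, Turner and Murao, like most of its later refinements, assumes that the source emits independent copies of one state. We remove this assumption. Take a batch of $n$ systems of dimension $d$ in an arbitrary, possibly entangled, state, and measure $N$ randomly chosen ones. We prove that replacing a small random fraction of the outcomes by simulated ones makes the data exponentially close to data from identical copies of some state. This holds for every single-copy measurement scheme, adaptive or not, once $n$ exceeds a constant times $N+d^3/\gamma^2$, where $\gamma$ is the replaced fraction. Every confidence level valid for identical copies therefore remains valid, with the same estimator, loss function, error threshold and number of measurements, up to an explicit, exponentially small correction. The guarantee also covers the joint state of many unmeasured systems. Earlier general reductions enlarge the batch by a factor that grows with $d$ or $N$.

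## I. Introduction

A confidence level is only as reliable as the statistical model behind it. In most experiments that model says that the trials are independent and identically distributed (i.i.d.). The assumption is hardest to defend when the source itself is under test, since drift, memory and crosstalk are among the faults that the test should reveal.

Quantum state tomography is such a test. An experimenter aims at a target state $\rho_*$, measures some of the systems produced, and computes an estimate $\hat\rho$. Sugiyama, Turner and Murao [1] gave an explicit lower bound on the probability that a physical estimate is within a threshold $\delta$ of the prepared state $\rho$. It holds for every informationally complete measurement, and it also certifies the distance from $\rho$ to $\rho_*$. The bound has since been sharpened [2,3], and for Pauli measurements the required number of copies is nearly settled [4]. These results assume that the source emits $\rho^{\otimes N}$. Without that assumption they say nothing about the unmeasured systems, which are the ones that will be used.

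Several ways around the assumption are known. The finite de Finetti theorem [5] approximates $N$ systems drawn from a batch of $n$ by a mixture of i.i.d. states, with error $O(d^2N/n)$. The factor $N/n$ is unavoidable even classically [6], so high confidence requires a batch far larger than the sample. The exponential de Finetti theorem [7] yields only almost-i.i.d. states, to which an i.i.d. guarantee need not apply. The postselection technique [8], used for tomography by Christandl and Renner [9], multiplies the failure probability by $N^{O(d^2)}$, which can cost a factor of order $d^2\log N$ in measurements. The closest result to ours is the general reduction of Fawzi, Kueng, Markham and Oufkir [10]. It needs a batch at least quadratic in $N$, and its loss of confidence decays only polynomially. Zambrano [11] extends the bounds of [2] to adaptively drifting sources without overhead. His result concerns projected least squares with global or local 2-designs, and its target is the time average of the measured states.

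Here we give a reduction in which the sample is a constant fraction of the batch and the loss of confidence is exponentially small. It applies to every single-copy measurement scheme, estimator and loss function. In trace distance, it follows that the i.i.d. assumption saves at most a universal constant factor, whatever the measurement. We also show that, for the estimator of [1], the original formula survives with almost the same constants.

## II. Preliminaries

Let $d\ge2$, and let $\mathcal S$ be the set of $d\times d$ density matrices. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert–Schmidt and operator norms. The loss functions are

$$\Delta^{\rm HS}(\rho,\sigma)=\tfrac1{\sqrt2}\|\rho-\sigma\|_2,\qquad \Delta^{\rm T}(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1,\qquad \Delta^{\rm IF}(\rho,\sigma)=1-\|\sqrt\rho\sqrt\sigma\|_1^2 .$$

A *single-copy scheme* measures $N$ systems one at a time. At step $t$ it applies a POVM $\{\Pi^{(t)}_x\}$ with finitely many nonzero elements, which may depend on the earlier outcomes. A random choice of setting is treated as part of the outcome. On identical copies of $\rho$, the record $\mathbf x=(x_1,\dots,x_N)$ has probability

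$$P_\rho(\mathbf x)=\prod_{t=1}^N\operatorname{Tr}[\Pi^{(t)}_{x_t}\rho].$$

If $k$ further copies are kept, the record and the kept systems are in the state

$$\mathcal E(\rho)=\sum_{\mathbf x}P_\rho(\mathbf x)\,|\mathbf x\rangle\langle\mathbf x|\otimes\rho^{\otimes k}.$$

An estimator $\hat\rho(\mathbf x)\in\mathcal S$ has *i.i.d. confidence level* $CL$ at threshold $\delta$ if $P_\rho[\Delta(\hat\rho,\rho)\le\delta]\ge CL$ for all $\rho\in\mathcal S$.

We recall the main theorem of [1]. Write $\rho=I/d+\frac12\sum_\alpha s_\alpha\lambda_\alpha$, where the $\lambda_\alpha$ are traceless and Hermitian with $\operatorname{Tr}[\lambda_\alpha\lambda_{\alpha'}]=2\delta_{\alpha\alpha'}$. Suppose that the $j$-th POVM of an informationally complete set is used $N_j$ times. The outcome probabilities then have the form $\mathbf a_0+A\mathbf s$. From the relative frequencies $\mathbf f$ one computes $\mathbf s^{\rm LLS}=A^+(\mathbf f-\mathbf a_0)$, where $A^+=(A^TA)^{-1}A^T$. The extended norm-minimization (ENM) estimate is the state whose Bloch vector is nearest to $\mathbf s^{\rm LLS}$. It has i.i.d. confidence level

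$$CL_0(\delta)=1-2\sum_{\alpha=1}^{d^2-1}e^{-b\delta^2N/c_\alpha},\qquad c_\alpha=\sum_j\frac N{N_j}\Big(\max_xA^+_{\alpha,(j,x)}-\min_xA^+_{\alpha,(j,x)}\Big)^2. \tag{1}$$

Here $b$ equals $8/(d^2-1)$, $16/[d(d^2-1)]$ or $4/[d(d^2-1)]$ for $\Delta^{\rm HS}$, $\Delta^{\rm T}$ or $\Delta^{\rm IF}$, respectively.

In our model the source delivers $n$ systems in an arbitrary joint state. The experimenter permutes them uniformly at random and forgets the permutation. We call the resulting permutation-invariant state $\omega$. Given the record, all untouched systems have the same conditional state, which we denote by $\rho_{\mathbf x}$. For an i.i.d. source, $\rho_{\mathbf x}$ is the prepared state.

## III. Results

We modify the experiment slightly. Put $m=\lfloor n/1000\rfloor$, fix $0<\gamma<1$, and assume $1\le N+k\le m$. The *blurred experiment* has four steps.

1. Draw a traceless Hermitian matrix $\xi$ from the Gaussian density proportional to $e^{-m\|\xi\|_2^2/16}$. If $\|\xi\|_\infty>\gamma/(2d)$, reset $\xi$ to $0$. Define the state $\tau=I/d+\xi/\gamma$.
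2. Run the scheme on the first $N$ systems. At each step, independently with probability $\gamma$, discard the system and record an outcome simulated from $\tau$.
3. Keep the next $k$ systems, replacing each one by $\tau$ independently with probability $\gamma$.
4. Erase $\tau$ and the positions of the replacements.

Steps 1 and 2 need only classical computation in addition to the original measurements. Step 3 is absent when $k=0$. Let $\Omega$ be the final state of the record and the kept systems.

**Theorem 1 (Confidence level for an arbitrary source).** *For every $\omega$ and $\gamma$ there is a probability measure $\mu$ on $\mathcal S$ such that, for every single-copy scheme and every $k$ with $1\le N+k\le m$,*

$$\frac12\Big\|\Omega-\int\mathcal E(\rho)\,\mu(d\rho)\Big\|_1\le\epsilon:=\exp\Big[4d+\frac{18kd^2}n-\frac{m\gamma^2}{800d^2}\Big]. \tag{2}$$

*In particular, let $\hat\rho$ have i.i.d. confidence level $CL$ at threshold $\delta$, for any loss $\Delta$. Then the blurred experiment is within $\epsilon$ of one in which the kept systems are independent copies of a random state $\rho$, and*

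$$\Delta(\hat\rho,\rho)\le\delta$$

*holds with probability at least $CL$.*

We call $CL-\epsilon$ the confidence level of the blurred experiment. For the ENM estimator it is $CL_0(\delta)-\epsilon$. Any other guarantee valid for all states, such as those of [2,3], can be inserted in the same way.

We outline the proof here and give it in full in Appendix A. It has three steps.

First, we write $\omega$ exactly as an average of tensor powers $\sigma^{\otimes n}$, where $\sigma$ has trace one but is not Hermitian. This is a version of the positive-$P$ representation [12].

Second, we compare two polynomials in $\sigma$. One describes the blurred experiment. The other describes a mixture of i.i.d. experiments and is built from a positive polynomial kernel, in the spirit of [13]. The two are exponentially close on density matrices.

Third, we continue this estimate analytically to the non-Hermitian matrices. A crude bound would lose a factor $e^{O(d^2)}$. For the measured systems, the Gill–Massar bound on single-copy Fisher information [14] reduces the loss to $e^{O(d)}$. This is why $n$ of order $d^3/\gamma^2$ suffices.

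The word "blurring" is borrowed from Lami [15], who mixes copies of a fixed state into a symmetric state in a hypothesis-testing problem. Our random choice of $\tau$ imitates the Gaussian smoothing that makes an optical $P$ function positive [16].

For the ENM estimator, a guarantee on a single untouched system needs no blurring. The next statement follows from Hoeffding's inequality [17] by a standard symmetrization (Appendix B).

**Theorem 2 (ENM estimator on unmodified data).** *Let $h=\lfloor n/N\rfloor\ge2$. For every $\omega$, every informationally complete set of POVMs and each of the three losses, $\Delta(\rho^{\rm ENM},\rho_{\mathbf x})\le\delta$ holds with probability at least $CL_0\big((1-1/h)\delta\big)$.*

## IV. Analysis

The correction $\epsilon$ depends on neither the source nor the measurement. If $k\le n/d$, then $\epsilon\le\epsilon'$ as soon as

$$m\ge 800\,d^2\,\big(22d+\ln(1/\epsilon')\big)/\gamma^2 .$$

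Theorem 1 can therefore certify a preparation. Let $\Delta$ be one of the two distances, and accept the batch when $\Delta(\rho_*,\hat\rho)\le\delta'$. On acceptance, the subnormalized state of the kept systems is within $1-CL+\epsilon$ of a subnormalized mixture of states $\rho^{\otimes k}$, each satisfying $\Delta(\rho_*,\rho)\le\delta'+\delta$. Independence of the output is thus a conclusion of the test.

Step 3 requires physical copies of $\tau$. If it is omitted, the untouched systems are still certified individually.

**Corollary.** *Assume $N+1\le m$, and let $\epsilon$ be given by (2) with $k=1$.*

*(i) If $\hat\rho$ has i.i.d. confidence level $CL$ at threshold $\delta$ for $\Delta=\Delta^{\rm HS}$ or $\Delta^{\rm T}$, then*

$$\mathbb E\big(\Delta(\hat\rho,\rho_{\mathbf x})-\delta-\gamma\big)_+\le1-CL+3\epsilon .$$

*For the infidelity, $\mathbb E\big(\Delta^{\rm IF}(\hat\rho,\rho_{\mathbf x})-2\delta-4\gamma\big)_+\le2(1-CL)+10\epsilon$.*

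*(ii) Let $\mathcal R=\sup_\rho\mathbb E_\rho\Delta^{\rm T}(\hat\rho,\rho)$ be the worst-case error on identical copies. Take $\gamma=1/2$, and let $\tilde\rho$ be a state nearest to $2\hat\rho-I/d$ in trace norm. Then*

$$\mathbb E\,\Delta^{\rm T}(\tilde\rho,\rho_{\mathbf x})\le\min\big\{1,\ 4\mathcal R+4\sqrt{2d^3/m}+12\epsilon\big\}\le C\mathcal R,$$

*where $C$ is a universal constant.*

The proof is in Appendix C. Identical copies are one possible source. Hence, for every single-copy scheme, (ii) determines the optimal error for arbitrary sources up to a constant factor, at every precision and with a batch of size $O(N)$.

As an example, consider Pauli-basis tomography of $q$ qubits in trace distance. With identical copies, $O(10^q/\delta^2)$ measurements suffice [3], and this is optimal up to at most a factor of order $\sqrt q$ [4]. Since $d^3=8^q$, Theorem 1 applies with $\gamma=\delta$ and a batch of size $O(10^q/\delta^2)$. For $k\le n/d$, the correction $\epsilon$ is doubly exponentially small in $q$. At fixed precision and confidence, the reductions of [8], [5] and [10] need batches of order at least $12^q$, $40^q$ and $100^q$, respectively. The first figure arises because a correlator of weight $q$ is seen in only one of the $3^q$ settings, while postselection requires a failure probability below $e^{-4^q}$.

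Collective measurements are covered by counting their inputs among the kept systems. Setting $N=0$ gives a de Finetti theorem in trace norm for $k=m$ blurred systems. Its error is exponentially small once $n\gamma^2$ exceeds a constant times $d^4$.

One may ask whether (2) holds without blurring. It does not. Let the batch contain exactly $n/d$ copies of each vector of a basis, and measure in that basis. Let $n\to\infty$ with $N/n\to\eta>0$.

- Pearson's statistic $S$ for uniformity converges in law to $(1-\eta)\chi^2_{d-1}$.
- Under any sequence of i.i.d. laws, $S$ converges along subsequences either to a possibly noncentral $\chi^2_{d-1}$ variable or to infinity.

For large $d$, the event $S\le(1-\eta/2)d$ therefore has probability near one for this batch and near zero for every i.i.d. mixture. No ratio $N/n$ independent of the dimension suffices.

The results have limits. The constants in Theorem 1 are large, so Theorem 2 is the practical statement for small systems. The condition $n\gtrsim d^3$ is not a restriction for full tomography in trace distance, but it can be one for easier tasks. The batch must also be fixed before the sample is drawn, and the POVMs must be known.

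## V. Summary

We extended precision-guaranteed tomography from identical copies to arbitrary batches. After a random modification of the record, every i.i.d. confidence level remains valid up to the explicit correction (2), and the same guarantee certifies the joint state of the kept systems. For single-copy tomography in trace distance, dropping the i.i.d. assumption costs only a universal constant factor. We do not know whether the term $kd^2/n$ in (2) is necessary.

# Appendix

Appendix A proves Theorem 1, Appendix B proves Theorem 2, and Appendix C proves the Corollary.

## Appendix A: Proof of Theorem 1

The proof uses four lemmas. We may assume $\epsilon<1$. Then $m\gamma^2>3200d^3$, and hence

$$n\gamma\ge10^6d^3. \tag{A1}$$

A standard complex Gaussian vector or matrix has independent entries with $\mathbb E|\cdot|^2=1$.

First, we represent $\omega$. Let $\phi$ and $z$ be complex $d\times d$ matrices with $\|\phi\|_2=1$ and $\operatorname{Tr}[\phi^\dagger z]=0$. Put $\beta=\|z\|_2^2$ and

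$$\sigma_\theta=\frac{(\phi+\theta z)(\phi^\dagger+\theta z^\dagger)}{1+\theta^2\beta}.$$

This matrix has trace one and is a state for real $\theta$. By Hölder's inequality,

$$\|\sigma_\theta\|_1\le\frac{1+|\theta|^2\beta}{|1+\theta^2\beta|}. \tag{A2}$$

**Lemma 1.** *There is a random pair $(\phi,z)$ such that $\omega=\mathbb E\,\sigma_{\mathrm i}^{\otimes n}$, where $\mathrm i=\sqrt{-1}$. Given $\phi$, the matrix $z$ has density proportional to $(1-\beta)^n$ on the unit ball of $\phi^\perp$.*

**Proof.** Let $D=d^2$. Identify $\mathbb C^d\otimes\mathbb C^d$ with the $d\times d$ matrices, so that the partial trace sends $|u\rangle\langle v|$ to $uv^\dagger$. The vectorization $\Psi$ of $\sqrt\omega$ is a symmetric purification of $\omega$. Put $\psi(u)=\langle u^{\otimes n}|\Psi\rangle$.

Let $U,U'$ be independent standard complex Gaussian vectors in $\mathbb C^D$. Expand $|\psi(U+U')|^2$ inside the expectation below. By invariance under the phase of $U$, only the term $\psi(U)\overline{\psi(U')}$ contributes. Wick's formula then gives

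$$\mathbb E\,|\psi(U+U')|^2\big(|U\rangle\langle U'|\big)^{\otimes n}=(n!)^2|\Psi\rangle\langle\Psi| .$$

In terms of the independent standard Gaussians $G=(U+U')/\sqrt2$ and $G'=(U-U')/\sqrt2$, this reads

$$|\Psi\rangle\langle\Psi|\ \propto\ \mathbb E\,|\psi(G)|^2\big(|G+G'\rangle\langle G-G'|\big)^{\otimes n}.$$

Absorb the weight $|\psi(G)|^2$ into the law of $G=r\phi$, where $r=\|G\|_2$. Then $r^2$ is independent of $\phi$ and has the Gamma distribution of shape $\nu+1$, with $\nu=n+D-1$. Write $G'=a\phi+sw$. Here $a$ is a standard complex Gaussian, $s^2$ is Gamma of shape $D-1$, and $w$ is a uniform unit vector in $\phi^\perp$.

Averaging over $w$ keeps only terms with equally many factors $|w\rangle$ and $\langle w|$. Define $A_l(\phi)$ by

$$\mathbb E_w\big(|\phi+sw\rangle\langle\phi-sw|\big)^{\otimes n}=\sum_{l=0}^ns^{2l}A_l(\phi).$$

We obtain

$$|\Psi\rangle\langle\Psi|\ \propto\ \sum_{l=0}^n\mathbb E\big[(r+a)^{n-l}(r-\bar a)^{n-l}\big]\ \mathbb E[s^{2l}]\ \mathbb E[A_l(\phi)].$$

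The moments are $\mathbb E\,s^{2l}=(D-2+l)!/(D-2)!$ and

$$\mathbb E\big[(r+a)^j(r-\bar a)^j\big]=j!\sum_{p=0}^j(-1)^p\binom jp\binom{\nu+j-p}\nu=\frac{\nu!}{(\nu-j)!},$$

where the sum is a $j$-th finite difference of binomial coefficients. So the coefficient of $\mathbb E[A_l]$ is proportional to $1/(D-1+l)$. Up to a constant, this is the moment $\int\beta^l\,dz$ over the unit ball of $\phi^\perp$. Therefore

$$|\Psi\rangle\langle\Psi|\ \propto\ \mathbb E_\phi\int\big(|\phi+z\rangle\langle\phi-z|\big)^{\otimes n}dz .$$

Substitute $\mathrm iz$ for $z$ and take the partial trace. The integrand becomes $(1-\beta)^n\sigma_{\mathrm i}^{\otimes n}$, and the total trace fixes the constant. $\blacksquare$

Since $\operatorname{Tr}\sigma_{\mathrm i}=1$, the marginal of $\omega$ on $j$ systems is $\omega_j=\mathbb E\,\sigma_{\mathrm i}^{\otimes j}$.

Second, we bound the size of $z$. Define

$$\mathcal G=\Big\{\|z\|_\infty^2\le\frac\gamma{100d}\Big\},\qquad V=\frac d\gamma\|zz^\dagger\|_2^2 .$$

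On $\mathcal G$ we have $\beta\le1/100$, and $\beta^2\le V$ always. We call a Hermitian form $Q$ on the $d\times d$ matrices *admissible* if $0\le Q(z)\le\|z\|_2^2$ and the eigenvalues of $Q$ sum to at most $d$.

**Lemma 2.** *Conditionally on $\phi$, for every admissible $Q$ and $0\le k\le m$,*

$$\mathbb P[\mathcal G^c]\le2e^{-n\gamma/(800d)},\qquad \mathbb E(1-\beta)^{-148m}\le2^{d^2}, \tag{A3}$$

$$\mathbb E\big[1_{\mathcal G}\,e^{18k\beta+120m(Q(z)+V)}\big]\le e^{d/2+36kd^2/n}. \tag{A4}$$

**Proof.** The matrix $z$ is distributed as $D-1$ coordinates of a uniform unit vector in $\mathbb C^{n+D}$. Take an independent Gamma variable $\Gamma$ of shape $n+D$ and an independent standard complex Gaussian $a$. Then $W=\sqrt\Gamma z+a\phi$ is a standard complex Gaussian matrix. Since $\mathbb E\sqrt\Gamma\ge(\mathbb E\,\Gamma^{-1})^{-1/2}\ge\sqrt n$, Jensen's inequality gives

$$\mathbb E\,\Xi(z)\le\mathbb E\,\Xi(W/\sqrt n)$$

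for every even convex function $\Xi$. Using $(1-v)^{-1}\le e^{2v}$ for $0\le v\le1/2$, we get

$$\mathbb E\,e^{vnQ(z)}\le e^{2vd},\qquad\mathbb E\,e^{vn\beta}\le e^{2vd^2}\qquad(0\le v\le1/2). \tag{A5}$$

Let $r_0=6\sqrt{d/n}$, let $s_j$ be the singular values of $z$, and put $J=\sum_j(s_j-r_0)_+^2$. This is the squared Hilbert–Schmidt distance from $z$ to the operator-norm ball of radius $r_0$, so it is even and convex in $z$.

A real $d\times d$ standard Gaussian matrix has mean operator norm at most $2\sqrt d$ [18]. Hence $\mathbb E\|W\|_\infty\le2\sqrt{2d}$, and the set $\{\|W\|_\infty\le6\sqrt d\}$ has probability at least $1/2$. By Gaussian isoperimetry [18], the distance from $W$ to this set exceeds $v$ with probability at most $e^{-v^2}$. It follows that

$$\mathbb E\,e^{nJ/2}\le2. \tag{A6}$$

By (A1), $\sqrt{\gamma/(100d)}\ge2r_0$. So $J\ge\gamma/(400d)$ on $\mathcal G^c$, and (A6) gives the first bound in (A3). The variable $\beta$ has the law Beta$(D-1,n+1)$, so

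$$\mathbb E(1-\beta)^{-148m}=\prod_{j=1}^{D-1}\frac{n+j}{n+j-148m}\le2^D .$$

This is the second bound in (A3).

On $\mathcal G$, each singular value satisfies either $s_j\le2r_0$ or $s_j^4\le\frac\gamma{100d}\cdot4(s_j-r_0)^2$. Thus

$$V\le16d^2r_0^4/\gamma+J/25 .$$

By (A1), $120m\cdot16d^2r_0^4/\gamma\le0.01d$. Apply Hölder's inequality, with exponent $3$, to the three factors containing $\beta$, $Q$ and $J$. By (A5), (A6) and $m\le n/1000$, the left side of (A4) is at most

$$e^{0.01d}\,e^{36kd^2/n}\,e^{0.24d}\,2^{1/3}\le e^{d/2+36kd^2/n}.\qquad\blacksquare$$

Third, we construct the two polynomials. Fix a test $T=\sum_{\mathbf x}|\mathbf x\rangle\langle\mathbf x|\otimes T_{\mathbf x}$ with $0\le T_{\mathbf x}\le I$. Put $f(y)=\operatorname{Tr}[T\mathcal E(y)]$. This is a polynomial in the matrix $y$, and $0\le f\le1$ on $\mathcal S$. We use the following notation:

- $\mathcal D(\sigma)=(1-\gamma)\sigma+\gamma\operatorname{Tr}[\sigma]\,I/d$ is the depolarizing channel.
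- $Z=\int e^{-m\|\xi\|_2^2/16}d\xi$, the integral being over traceless Hermitian matrices.
- $\pi_j=e^{-m/2}(m/2)^j/j!$ are Poisson weights.

For a complex matrix $\sigma$ of trace one, define

$$B(\sigma)=\mathbb E_\tau f\big((1-\gamma)\sigma+\gamma\tau\big),$$

$$R(\sigma)=\frac1Z\int_{\mathcal S}f(\rho)\sum_{j=0}^m\pi_j\Big(1-\tfrac18\operatorname{Tr}\big[(\rho-\mathcal D(\sigma))^2\big]\Big)^jd\rho .$$

Here $d\rho$ is the Lebesgue measure $d\xi$ translated to the trace-one Hermitian matrices.

**Lemma 3.** *(a) We have $\mathbb E\,B(\sigma_{\mathrm i})=\operatorname{Tr}[T\Omega]$ and $\mathbb E\,R(\sigma_{\mathrm i})=\int_{\mathcal S}f(\rho)\mu_0(\rho)\,d\rho$, where the function $\mu_0\ge0$ depends only on $\omega$ and $\gamma$.*

*(b) For every $\sigma\in\mathcal S$,*

$$|B(\sigma)-R(\sigma)|\le\epsilon_0:=3\cdot81^d\,e^{-m\gamma^2/(256d^2)} .$$

**Proof.** (a) Given $\tau$, blurring applies the channel $\sigma\mapsto(1-\gamma)\sigma+\gamma\operatorname{Tr}[\sigma]\tau$ to each of the $N+k$ systems. So the first identity follows from Lemma 1.

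For the second, let $F$ be the swap operator and put

$$H_\rho=F-\rho\otimes I-I\otimes\rho+\operatorname{Tr}[\rho^2]\,I\otimes I .$$

Then $H_\rho\le2$, and $\operatorname{Tr}[H_\rho\,y^{\otimes2}]=\operatorname{Tr}[(\rho-y)^2]$ whenever $\operatorname{Tr}y=1$. Since $2m\le n$, Lemma 1 gives the identity with

$$\mu_0(\rho)=\frac1Z\sum_{j=0}^m\pi_j\operatorname{Tr}\big[(1-H_\rho/8)^{\otimes j}\,\mathcal D^{\otimes2j}(\omega_{2j})\big]\ge0 .$$

(b) Put $v=\|\rho-\mathcal D(\sigma)\|_2^2/8\in[0,1/4]$. The full series $\sum_{j\ge0}\pi_j(1-v)^j$ equals $e^{-mv/2}$. The Chernoff bound gives $\sum_{j>m}\pi_j\le e^{-m/6}$, so the terms with $j>m$ contribute at most $e^{-m/6}e^{-mv/2}$. Hence $R(\sigma)$ is within $e^{-m/6}$ of

$$\mathbb E_\xi\big[(1_{\mathcal S}f)(\mathcal D(\sigma)+\xi)\big],$$

where $\xi$ is the Gaussian matrix before the reset.

If $\|\xi\|_\infty\le\gamma/(2d)$, then $\mathcal D(\sigma)+\xi$ is the state $(1-\gamma)\sigma+\gamma\tau$. So this expectation differs from $B(\sigma)$ by at most the probability of a reset.

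Take a $1/4$-net of the unit sphere of $\mathbb C^d$ with at most $81^d$ points. Then $\|\xi\|_\infty\le2\max_u|\langle u|\xi|u\rangle|$, with the maximum over the net. Each $\langle u|\xi|u\rangle$ is a centered Gaussian of variance at most $8/m$. A reset therefore has probability at most $2\cdot81^de^{-m\gamma^2/(256d^2)}$. Adding $e^{-m/6}$ proves (b). $\blacksquare$

Fourth, we bound the polynomials at complex arguments.

**Lemma 4.** *(a) For $|\theta|\le2$, both $\mathbb E[1_{\mathcal G}|R(\sigma_\theta)|]$ and $\mathbb E[1_{\mathcal G}|B(\sigma_\theta)|]$ are at most $e^{d/2+18kd^2/n}$.*

*(b) For all $\beta<1$, both $|R(\sigma_{\mathrm i})|$ and $|B(\sigma_{\mathrm i})|$ are at most $(1-\beta)^{-74m}$.*

**Proof.** Fix $\phi$, and suppose first that $\beta\le1/100$ and $|\theta|\le2$. Then

$$Y:=\sigma_\theta-\sigma_0=\frac{\theta(\phi z^\dagger+z\phi^\dagger)+\theta^2(zz^\dagger-\beta\sigma_0)}{1+\theta^2\beta},\qquad|1+\theta^2\beta|\ge0.96 . \tag{A7}$$

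The form $Q_0(z)=\|\phi z^\dagger\|_2^2$ is admissible. From (A7) and (A2),

$$\|Y\|_2\le5\sqrt\beta\le\tfrac12,\qquad\|Y\|_2^2\le120(Q_0+V),\qquad\|\sigma_\theta\|_1\le e^{9\beta}. \tag{A8}$$

*Part (a) for $R$.* Write $\mathcal D(\sigma_\theta)=y_1+\mathrm iy_2$ with $y_1,y_2$ Hermitian. Then $\operatorname{Tr}y_1=1$ and $\|y_2\|_2\le\|Y\|_2$. For $\rho\in\mathcal S$ we have $\|\rho-y_1\|_2\le\sqrt2+\frac12\le2$, so $\kappa:=1-\|\rho-y_1\|_2^2/8\ge1/2$. Consequently

$$\Big|1-\tfrac18\operatorname{Tr}\big[(\rho-y_1-\mathrm iy_2)^2\big]\Big|^2\le\Big(\kappa+\tfrac18\|y_2\|_2^2\Big)^2+\tfrac14\|y_2\|_2^2\le\kappa^2e^{2\|y_2\|_2^2}.$$

The sum $\sum_{j\le m}\pi_j\kappa^j$ is at most $e^{-m\|\rho-y_1\|_2^2/16}$, whose integral over $\mathcal S$ is at most $Z$. Hence

$$|R(\sigma_\theta)|\le e^{m\|Y\|_2^2}. \tag{A9}$$

The claim follows from (A8) and from (A4) with $k=0$.

*Part (a) for $B$.* Fix $\tau$, and note that $\tau\ge I/(2d)$. Put $y_0=(1-\gamma)\sigma_0+\gamma\tau$ and $y=y_0+(1-\gamma)Y$. For a POVM $\{\Pi_x\}$ define

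$$\chi(X)=(1-\gamma)^2\sum_x\frac{|\operatorname{Tr}[\Pi_xX]|^2}{\operatorname{Tr}[\Pi_xy_0]},\qquad Q(z)=\sum_x\frac{|\operatorname{Tr}[\Pi_x\phi z^\dagger]|^2}{\operatorname{Tr}[\Pi_x\sigma_0]} .$$

Terms of $Q$ with zero denominator have zero numerator and are omitted. By Cauchy–Schwarz, $Q(z)\le\sum_x\operatorname{Tr}[\Pi_xzz^\dagger]=\|z\|_2^2$. The eigenvalues of $Q$ sum to

$$\sum_x\frac{\operatorname{Tr}[\Pi_x^2\sigma_0]}{\operatorname{Tr}[\Pi_x\sigma_0]}\le\sum_x\operatorname{Tr}\Pi_x=d .$$

So $Q$ is admissible. This is the argument of Gill and Massar [14].

From $y_0\ge(1-\gamma)\sigma_0$ we get $\chi(\phi z^\dagger+z\phi^\dagger)\le4Q$ and $\chi(\beta\sigma_0)\le\beta^2\le V$. From $y_0\ge\gamma I/(2d)$ and $\operatorname{Tr}[\Pi X]^2\le\operatorname{Tr}[\Pi]\operatorname{Tr}[\Pi X^2]$ for Hermitian $X$, we get $\chi(zz^\dagger)\le2V$. Since $\sqrt\chi$ is a seminorm, (A7) yields

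$$\chi(Y)\le\Big(\frac{4\sqrt Q+4(1+\sqrt2)\sqrt V}{0.96}\Big)^2\le120(Q+V). \tag{A10}$$

Now draw $\mathbf x$ from $P_{y_0}$, independently of $z$. Let $\chi_t$ be the value of $\chi(Y)$ for the POVM used at step $t$, and put $L=P_y(\mathbf x)/P_{y_0}(\mathbf x)$. Since $\operatorname{Tr}Y=0$, the $t$-th factor of $|L|^2$ has conditional mean $1+\chi_t$ given $z$ and the earlier outcomes. Hence, for each $z\in\mathcal G$,

$$\mathbb E_{\mathbf x}\big[|L|^2e^{-\sum_t\chi_t}\big]\le1 .$$

Also $|f(y)|\le\|y\|_1^k\,\mathbb E_{\mathbf x}|L|\le e^{9k\beta}\,\mathbb E_{\mathbf x}|L|$. Cauchy–Schwarz in $(\mathbf x,z)$ gives

$$\mathbb E_z\big[1_{\mathcal G}|f(y)|\big]\le\Big(\mathbb E_{\mathbf x}\mathbb E_z\big[1_{\mathcal G}\,e^{18k\beta+\sum_t\chi_t}\big]\Big)^{1/2}.$$

For fixed $\mathbf x$ the POVMs are fixed, and an average of admissible forms is admissible. By (A10) and $N\le m$, the bound (A4) applies to the inner expectation. Averaging over $\tau$ and $\phi$ proves the claim.

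*Part (b).* By (A2), $\|\sigma_{\mathrm i}\|_1\le(1-\beta)^{-2}$. Thus $|B(\sigma_{\mathrm i})|\le\|\sigma_{\mathrm i}\|_1^{N+k}\le(1-\beta)^{-2m}$. If $\beta\le1/100$, then (A8) and (A9) give $|R(\sigma_{\mathrm i})|\le e^{25m\beta}\le(1-\beta)^{-25m}$.

For larger $\beta$, note that every $\sigma$ of trace one satisfies

$$\Big|1-\tfrac18\operatorname{Tr}\big[(\rho-\mathcal D(\sigma))^2\big]\Big|\le1+\tfrac18(1+\|\sigma\|_1)^2\le\tfrac32\|\sigma\|_1^2 .$$

Moreover $\operatorname{vol}(\mathcal S)\le Ze^{m/16}$, because $\|\rho-I/d\|_2\le1$ on $\mathcal S$. So $|R(\sigma_{\mathrm i})|\le2^m(1-\beta)^{-4m}$. Finally, $2\le(1-\beta)^{-70}$ when $\beta>1/100$. $\blacksquare$

We now combine the lemmas.

**Proof (Theorem 1).** Put $\Lambda=m\gamma^2/(768d^2)$ and

$$u(\theta)=\mathbb E\big[1_{\mathcal G}\,(B-R)(\sigma_\theta)\big].$$

This function is holomorphic for $|\theta|<10$. By Lemma 3(b), $|u|\le\epsilon_0$ on $[-2,2]$, and $\epsilon_0<1$ because $m\gamma^2>3200d^3$. By Lemma 4(a), $|u|\le M:=2e^{d/2+18kd^2/n}$ for $|\theta|\le2$.

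Consider the upper half-disc of radius $2$. The angle that the diameter subtends at a point is harmonic there. It equals $\pi$ on the diameter and $\pi/2$ on the arc. So the harmonic measure of the diameter at $\mathrm i$ is $\frac4\pi\arctan2-1>1/3$. The maximum principle for the subharmonic function $\ln|u|$ gives

$$|u(\mathrm i)|\le\epsilon_0^{1/3}M\le3\,e^{2d+18kd^2/n-\Lambda}.$$

On the complement of $\mathcal G$ we use Lemma 4(b), Cauchy–Schwarz, (A3) and (A1):

$$\mathbb E\big[1_{\mathcal G^c}|(B-R)(\sigma_{\mathrm i})|\big]\le2\sqrt2\cdot2^{d^2/2}\,e^{-n\gamma/(1600d)}\le3e^{-\Lambda}.$$

Add the two bounds and apply Lemma 3(a). Since $12\le e^{2d}$,

$$\Big|\operatorname{Tr}[T\Omega]-\int_{\mathcal S}f\mu_0\,d\rho\Big|\le6\,e^{2d+18kd^2/n-\Lambda}\le\frac\epsilon2 .$$

Taking $T=I$ shows that the total mass of $\mu_0$ is within $\epsilon/2$ of one. Normalizing $\mu_0$ to a probability measure $\mu$ therefore changes the integral by at most $\epsilon/2$. Both states in (2) are classical in $\mathbf x$, so maximizing over $T$ proves (2). The final assertion follows by averaging the i.i.d. guarantee over $\mu$. $\blacksquare$

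## Appendix B: Confidence level of the ENM estimator

Attach to each measured system its own set of $h-1$ untouched systems. Imagine measuring all $h$ members of group $t$ with the POVM $j(t)$ that was used on its first member. Fix $\alpha$. If member $l$ of group $t$ gives the outcome $x$, put

$$a_{t,l}=A^+_{\alpha,(j(t),x)}/N_{j(t)} .$$

Let $\bar a_t$ be the mean of these numbers over the group.

Given the record, the imagined outcomes have the marginal distributions of $\rho_{\mathbf x}$. Linear inversion is unbiased, so

$$s^{\rm LLS}_\alpha-s_\alpha(\rho_{\mathbf x})=\mathbb E\Big[\sum_t\Big(a_{t,1}-\frac1{h-1}\sum_{l\ge2}a_{t,l}\Big)\,\Big|\,\mathbf x\Big]=\frac h{h-1}\,\mathbb E\Big[\sum_t(a_{t,1}-\bar a_t)\,\Big|\,\mathbf x\Big].$$

The joint law of the outcomes is invariant under permutations within each group. Given the multisets of outcomes in the groups, the $a_{t,1}$ are therefore independent, with means $\bar a_t$. Their squared ranges sum to at most $c_\alpha/N$. Hoeffding's lemma [17] gives, for all real $v$,

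$$\mathbb E\,e^{v\sum_t(a_{t,1}-\bar a_t)}\le e^{v^2c_\alpha/(8N)} .$$

By Jensen's inequality, the conditional expectation of the sum given $\mathbf x$ obeys the same bound. The Chernoff bound then yields

$$\mathbb P\Big[|s^{\rm LLS}_\alpha-s_\alpha(\rho_{\mathbf x})|>\delta\sqrt{b/2}\Big]\le2e^{-b(1-1/h)^2\delta^2N/c_\alpha}.$$

We finish as in [1]. Projection onto $\mathcal S$ does not increase the Hilbert–Schmidt distance to the state $\rho_{\mathbf x}$, so

$$\Delta^{\rm HS}(\rho^{\rm ENM},\rho_{\mathbf x})\le\tfrac12\sqrt{d^2-1}\,\max_\alpha|s^{\rm LLS}_\alpha-s_\alpha(\rho_{\mathbf x})| .$$

Moreover $\Delta^{\rm T}\le\sqrt{d/2}\,\Delta^{\rm HS}$ and $\Delta^{\rm IF}\le2\Delta^{\rm T}$. A union bound over $\alpha$ proves Theorem 2. $\blacksquare$

## Appendix C: Precision for untouched systems

Imagine applying step 3 to one untouched system. Its conditional state becomes

$$\rho'_{\mathbf x}=(1-\gamma)\rho_{\mathbf x}+\gamma\,\mathbb E[\tau|\mathbf x],$$

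so $\Delta^{\rm T}(\rho'_{\mathbf x},\rho_{\mathbf x})\le\gamma$. In the i.i.d. mixture of Theorem 1, the corresponding conditional state is the posterior mean $\rho^\circ_{\mathbf x}=\mathbb E^\circ[\rho|\mathbf x]$, defined arbitrarily on records of probability zero. By (2), the two laws of the record differ by at most $\epsilon$ in total variation. The triangle inequality then gives

$$\mathbb E\,\Delta^{\rm T}(\rho'_{\mathbf x},\rho^\circ_{\mathbf x})\le2\epsilon. \tag{C1}$$

(i) Each loss is at most one and is convex in its second argument. Jensen's inequality gives $\mathbb E^\circ(\Delta(\hat\rho,\rho^\circ_{\mathbf x})-\delta)_+\le1-CL$. Passing to the actual law of the record adds at most $\epsilon$.

For the two distances, the claim follows from (C1), the triangle inequality and $\Delta^{\rm HS}\le\Delta^{\rm T}$. For the infidelity, $\sqrt{\Delta^{\rm IF}}$ is a metric [19], so

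$$\Delta^{\rm IF}(\hat\rho,\rho_{\mathbf x})\le2\Delta^{\rm IF}(\hat\rho,\rho^\circ_{\mathbf x})+4\Delta^{\rm T}(\rho^\circ_{\mathbf x},\rho_{\mathbf x}),$$

and the claim follows in the same way.

(ii) The same reasoning gives $\mathbb E\,\Delta^{\rm T}(\hat\rho,\rho'_{\mathbf x})\le\mathcal R+3\epsilon$. For $\gamma=1/2$,

$$2\hat\rho-I/d-\rho_{\mathbf x}=2\big(\hat\rho-\rho'_{\mathbf x}+\mathbb E[\xi|\mathbf x]\big),\qquad\mathbb E\|\xi\|_1\le\sqrt{8d^3/m}.$$

Passing to a nearest state at most doubles the error. This proves the first inequality.

For the second, we use the lower bound of Chen, Huang, Li, Liu and Sellke [20]: adaptive single-copy tomography to trace distance $\delta$ with constant success probability needs $\Omega(d^3/\delta^2)$ copies, for $\delta$ below an absolute constant. For bounded $d$ this is the usual two-point bound. Hence

$$\mathcal R\ge c\min\{1,\sqrt{d^3/N}\}$$

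with a universal $c>0$. If $m\le10^5d^3$, then $\mathcal R$ is bounded below by a universal constant, and the claim is immediate. Otherwise $\epsilon\le e^{-m/(6400d^2)}\le80\sqrt{d^3/m}$, and $\sqrt{d^3/m}\le\min\{1,\sqrt{d^3/N}\}\le\mathcal R/c$. $\blacksquare$
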